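# Two sectors suffice: a short proof of the cost of single-qubit fermionic readout

Claude

*Autonomous unpublished manuscript*

Reading out a fermionic state qubit by qubit saves entangling gates but takes more copies, and A. Chen recently determined how many. Consider $N$ particles in $n$ Jordan–Wigner modes, ideal readout, and a transfer observable of unit norm that moves $q\le k=\min(N,n-N)$ particles and is revealed after the measurements. For an error $\epsilon\le2^{-2q-1}$ and a failure probability $\delta\le1/8$, the worst case takes $\Theta_q(k^{2q}\epsilon^{-2}\log(1/\delta))$ copies. We give a shorter, self-contained proof of the whole theorem, including separable measurements with classical feedback, biased estimators, and the bound for unbiased estimators averaged over positions. We use hard states supported on only two sectors, each with a fixed particle number in every block of a partition of the chain. The signal of a product effect then factorizes over the blocks, and a product replaces the combinatorial estimate of the original proof. The inequality of arithmetic and geometric means converts the result into a number of copies.

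## I. INTRODUCTION

Randomized measurements allow one to collect data first and choose the observable later [1]. For fermions with a known particle number, random orbital rotations estimate a correlation function of order $q$ from $O_q(k^q)$ copies at fixed accuracy, where $k$ is the smaller of the numbers of particles and holes [2, 3]. The main result of Ref. [4], its Theorem A, is that the exponent becomes $2q$ when the Jordan–Wigner qubits are measured separately.

The hard part of that theorem is the lower bound. Its proof in Ref. [4] perturbs the maximally mixed state of $k$ particles on $2k$ modes. Projecting a product vector on the support of this state entangles it, and the central lemmas are needed to control the projected vector. Here we choose states for which this difficulty does not arise. The proof changes in three places (Table I).

1. *Two sectors.* We divide the chain into blocks and allow only two ways of distributing the particles among them. A product vector remains a product in each sector, so the required sum of squares is a product of one-block sums. Each of these is bounded by the norm of a creation operator (Lemma 3).
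2. *One inequality for each record.* Feedback and the factor $\log(1/\delta)$ are handled together, by comparing an arithmetic and a geometric mean for each sequence of outcomes (Lemma 4).
3. *Long blocks.* The same states, with blocks that fill the chain, give the average over positions (Lemma 5).

TABLE I. The steps of the lower bound. Reference [4] contains two proofs of the second step.

| Step | Ref. [4] | This paper |
|---|---|---|
| Reference state | All configurations of $k$ particles on $2k$ modes | Two sectors |
| One outcome | Two random configurations, conditioning and alternating sums (Lemmas 4, 5), or an expansion over all sectors (Proposition 2) | One product |
| Many copies | Relative entropy, its chain rule and its monotonicity | Arithmetic and geometric means |
| Average over positions | Random choice of the active modes | Longer blocks |

The theorem is stated in Sec. II and the idea is explained in Sec. III. Section IV identifies what is taken from earlier work, and Sec. V describes the scope of the method. Appendix A contains the complete proof, which assumes no result of Ref. [4].

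## II. SETTING AND MAIN RESULT

We use the model of Ref. [4]. The modes of a chain of $n$ qubits are $c_i=Z_1\cdots Z_{i-1}\sigma_i^-$, with $\sigma^-=|0\rangle\langle1|$ and $\sigma^+=|1\rangle\langle0|$. The unknown state has $N$ particles, and $k=\min(N,n-N)$.

*Observables.* A list $u$ of $2q$ distinct sites, the *endpoints*, defines a transfer operator and the observables

$$
T_u=c_{i_1}^\dagger\cdots c_{i_q}^\dagger c_{j_q}\cdots c_{j_1},\qquad O=g\,T_u+\bar g\,T_u^\dagger,\qquad |g|=a>0. \tag{1}
$$

The *pattern* of $u$ is the order in which creation and annihilation sites occur along the chain. Each pattern has $\binom n{2q}$ positions.

*Measurements.* An effect is separable if it is a sum of products of positive single-qubit operators. A measurement is *local* if all its effects are separable. A *local protocol* applies a local measurement to each of $M$ copies in turn. Each measurement may depend on earlier outcomes, but not on $O$.

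*Accuracy and cost.* A protocol is $(\epsilon,\delta)$-*accurate* if, for each $N$-particle state and each single observable (1), its estimate misses $\langle O\rangle$ by more than $\epsilon$ with probability at most $\delta$. For unbiased single-copy estimators $f$ of $\langle O\rangle$, we write $R_u$ for the supremum of $\mathbb E_\rho f^2$ over the states and the phases of $g$. Logarithms are natural. Upper bounds on $M$ are understood for $\epsilon\le a$ and $\delta\le1/2$.

**Theorem A** (Cost of local measurements [4], with explicit constants)**.** *Let $1\le q\le k\le n/2$.*

(i) Lower bound. *For any local measurement, any unbiased single-copy estimators and any pattern, the average of $R_u$ over the positions is at least $a^2(k/100q)^{2q}$. If $0<\delta\le1/8$ and $0<\epsilon\le2^{-2q-1}a$, every $(\epsilon,\delta)$-accurate local protocol, whatever its estimator, has*

$$
M\ \ge\ \frac14\Big(\frac{k}{12q}\Big)^{2q}\,\frac{a^2}{\epsilon^2}\,\log\frac1\delta . \tag{2}
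$$

(ii) Upper bound. *The counting estimator for independent random Pauli measurements has $R_u\le2\mathrm e\,a^2k^{2q}$ for all $u$. Consequently $O(k^{2q}a^2\epsilon^{-2}\log(1/\delta))$ copies suffice.*

(iii) No fixed particle number. *On arbitrary states of the $n$ modes, the string estimator for random Pauli measurements has $R_u\le2\mathrm e\,a^2n^{2q}$. For $\epsilon$ and $\delta$ as in* (i)*, a local protocol that is accurate on all these states obeys Eq. (2) with $n/3$ in place of $k$.*

Both estimators are defined in Lemma 1.

## III. WHY TWO SECTORS SUFFICE

### A. Keeping a product a product

Take $2q$ consecutive blocks of $m$ sites, $q$ of them *receiving* and $q$ *donating*. There are $p=m^{2q}$ transfers that remove one particle from each donating block and add one to each receiving block. They all change the particle numbers of the blocks in the same way. Hence they all map one sector of fixed block numbers, with projector $\Pi$, into one other sector, with projector $\Pi'$. A hard state needs coherence between these two sectors and has no use for any others.

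Unlike the projector on a fixed total particle number, $\Pi$ and $\Pi'$ are tensor products over the blocks. For a product vector $\psi$, the amplitude $\langle\psi|\Pi'T_u\Pi|\psi\rangle$ is therefore, up to a sign, a product of $2q$ matrix elements of single creation or annihilation operators. The sum of its squared modulus over $u$ factorizes too.

### B. From one outcome to many copies

For each transfer we perturb the maximally mixed state of the two sectors by an amount $\pm\vartheta$. This multiplies the probability of an outcome by $1\pm\vartheta\phi_u$, and the factorization shows that the *signals* $\phi_u$ satisfy $\sum_u\phi_u^2\le1$.

The product of all $2p$ likelihood ratios of an outcome is thus at least $1-\vartheta^2$. For a record of $M$ outcomes it is at least $(1-\vartheta^2)^M$, regardless of how the measurements were chosen. This forces $(1-\vartheta^2)^{M/p}\le4\delta$, and blocks of length about $k/q$ give Eq. (2).

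## IV. RELATION TO PREVIOUS WORK

*The original proof.* The theorem, the counting estimator, the use of $2q$ consecutive blocks and the plan of bounding squared signals are due to A. Chen [4]. Our Lemma 1 only merges the upper bounds in Lemmas 1 and 7 of that paper.

The closest precedent for Lemma 3 is Proposition 2 of Ref. [4]. Together with Lemmas 3 and 6 there, it gives the shortest earlier route to the lower bound that we know. It already uses the fact that a normalized mode operator has norm one, and we take that idea from it. Because it retains the maximally mixed $k$-particle state, it must expand the projected vector over all sectors, weight and bound each term, and recombine the terms. Our states leave a single term. Our contribution is this family of states and the short deductions in Lemmas 4 and 5.

*Sums of squares.* Squared expectation values govern single-copy lower bounds in Refs. [5–7], and Koizumi *et al.* [3] perturb a maximally mixed state of fixed particle number. Wieśniak and Maruyama [8] bound such sums on separable states for operators that anticommute on one side of a cut.

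*Feedback.* Bounding a likelihood ratio from below on every record by convexity is a method of S. Chen, Cotler, Huang and Li [5], who trace it to Ref. [9]. They compare a reference state with a mixture of alternatives in total variation. We apply the same device to the Bhattacharyya overlap of two opposite perturbations, a standard tool for testing two hypotheses [10]. This yields the dependence on $\delta$ and requires accuracy for only one observable at a time.

## V. DISCUSSION

The lower bounds use only the phase $g=a$, and they use separability only across the blocks and the remainder of the chain. Anticommutation of different modes enters at one point, Eq. (A4). It cannot be avoided: if the strings are deleted from $T_u$, the estimator of Lemma 1 with $r=1$ and $G=1$ has second moment $2a^2$ for every $k$.

We have not optimized the constants, which the lower bounds of the original theorem leave unspecified. The longer argument of Ref. [4] gives better ones, and its Corollary 1 on hopping terms relies on them. We do not reprove that corollary, or the separate results of Ref. [4] on entangling measurements, readout errors and optimal estimators.

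## Appendix A: Proof of Theorem A

### 1. Conventions

Conjugation by $X^{\otimes n}$ sends $T_u$ to $\pm T_u^\dagger$, which only changes the phase of $g$ in Eq. (1). It also replaces $N$ by $n-N$, preserves locality and relabels the outcomes of Pauli measurements. We therefore take $N=k$.

A *configuration* is a vector of the occupation basis. Random choices of a protocol or an estimator are counted as part of the outcomes. For continuous outcomes, sums are to be read as integrals and ratios of probabilities as densities.

### 2. Upper bounds

Let $u_+$ and $u_-$ be the sets of creation and annihilation sites, and call the sites that are not endpoints *spectators*. Let $J$ be the set of spectators with an odd number of endpoints to their right. Then, for a known sign $\kappa$,

$$
T_u=\kappa\prod_{i\in u_+}\sigma_i^+\prod_{i\in u_-}\sigma_i^-\prod_{i\in J}Z_i .
$$

Measure each qubit independently in $X$, $Y$ or $Z$ with probabilities $r/2$, $r/2$ and $1-r$, and let $x_i=\pm1$ be the outcome. In these three cases put $\xi_i=x_i/r$, $\mathrm i x_i/r$ and $0$, respectively. Define

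$$
\xi=\kappa g\prod_{i\in u_+}\bar\xi_i\prod_{i\in u_-}\xi_i .
$$

A particle is *found* if its site is measured in $Z$ and is occupied. Let $\nu$ be the number of particles found in $J$, and let $K=k-q$.

**Lemma 1** (Counting and string estimators)**.** *Let $f=(\xi+\bar\xi)\,G$.*

1. Counting. *Take $r=1/k$. Put $G=(-1)^\nu(1-r)^{-K}$ if exactly $K$ particles are found on the spectators, and $G=0$ otherwise, with $0^0=1$. On $k$-particle states, $f$ is unbiased and $\mathbb Ef^2\le2\mathrm e\,a^2k^{2q}$.*
2. String. *Take $r=1/n$. Put $G=(-1)^\nu(1-r)^{-|J|}$ if all of $J$ is measured in $Z$, and $G=0$ otherwise. On all states, $f$ is unbiased and $\mathbb Ef^2\le2\mathrm e\,a^2n^{2q}$.*

*Proof.* Say that a random variable *represents* an operator $A$ if its mean is $\operatorname{Tr}(\rho A)$ in every state $\rho$. A product of variables on disjoint sets of qubits represents the tensor product.

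The variables $\xi_i$, $|\xi_i|^2$ and $\xi_i^2$ represent $(X+\mathrm iY)/2=\sigma^-$, $\mathbf 1/r$ and $0$. The variable $G$ represents the diagonal operator with entries $\mathbb E[G|S]$, where $S$ is the set of occupied spectators, and likewise for $G^2$. Hence $f$ represents $O$ with $\prod_{i\in J}Z_i$ replaced by this diagonal operator, and $f^2$ represents the diagonal operator with entries $2a^2r^{-2q}\,\mathbb E[G^2|S]$. It remains to check that $\mathbb E[G|S]=(-1)^{|S\cap J|}$ and $\mathbb E[G^2|S]\le\mathrm e$ for the relevant sets $S$.

For the string estimator, $G\ne0$ with probability $(1-r)^{|J|}$, and then $\nu=|S\cap J|$. The mean is therefore correct, and $\mathbb E[G^2|S]=(1-1/n)^{-|J|}\le\mathrm e$.

For the counting estimator, the mean matters only for $|S|=K$, because $O$ connects configurations with exactly $q$ occupied endpoints. All $K$ particles are found with probability $(1-r)^K$, and then $\nu=|S\cap J|$, so the mean is correct. For the second moment, $G=0$ if $|S|<K$. If $|S|=K+j\le k$ with $j\ge0$, then

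$$
\mathbb E[G^2|S]=\binom{K+j}{j}r^j(1-r)^{-K}\le(kr)^j(1-1/k)^{-K}\le\mathrm e .\qquad\square
$$

If an unbiased estimator has $\mathbb Ef^2\le R$, Chebyshev's inequality shows that a mean of $\lceil4R/\epsilon^2\rceil$ samples errs by more than $\epsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median of $\lceil8\log(1/\delta)\rceil$ such means does so with probability at most $\delta$. This proves (ii) and the upper bound in (iii).

### 3. Lower bounds

Let $\ell=2s+1$ be the largest odd integer with $q\ell\le k$, and put $d=k-q\ell$. Then $0\le d<2q$ and $\ell>k/3q$. Choose a block length $m$ with

$$
\ell\le m\le (n-d)/2q .
$$

The choice $m=\ell$ is allowed because $n\ge2k$.

Split the first $2qm$ sites into consecutive blocks $B_1,\dots,B_{2q}$ of length $m$. Put the remaining sites in a fixed configuration $\chi$ with $d$ particles. Following any given pattern, call $q$ blocks receiving and $q$ donating. From now on, $u$ runs over the $p=m^{2q}$ transfers with one endpoint $u_j$ in each $B_j$, the creation sites being those in the receiving blocks. Put $O_u=a(T_u+T_u^\dagger)$.

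Let $\Pi$ project on the configurations with $s$ particles in each receiving block, $s+1$ in each donating block, and $\chi$ on the remaining sites. Define $\Pi'$ by exchanging $s$ and $s+1$. These two sectors are orthogonal, have the same dimension $D$, and have $q\ell+d=k$ particles. Moreover $T_u\Pi=\Pi'T_u\Pi$. Set

$$
\tau=\frac{\Pi+\Pi'}{2D},\qquad \Delta_u=\frac{T_u\Pi+\Pi T_u^\dagger}{2D}. \tag{A1}
$$

**Lemma 2** (Two-sector states)**.** *For $|\vartheta|\le1$, the operator $\tau+\vartheta\Delta_u$ is a $k$-particle state with $\langle O_u\rangle=\vartheta aw$, where*

$$
w=\Big(\frac{m-s}{m}\cdot\frac{s+1}{m}\Big)^q>\Big(\frac{\ell}{4m}\Big)^q. \tag{A2}
$$

*Proof.* On the two sectors, $2D(\tau+\vartheta\Delta_u)$ has identity diagonal blocks and off-diagonal blocks of norm at most one. It is therefore positive, with trace $2D$. Since $O_u$ has zero diagonal and $T_u^2=0$, we have $\langle O_u\rangle=\vartheta a\operatorname{Tr}(T_u^\dagger T_u\Pi)/D$. The trace counts the configurations of $\Pi$ with empty creation sites and occupied annihilation sites, and these form a fraction $w$. Finally, $m-s>m/2$ and $s+1>\ell/2$. $\square$

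**Lemma 3** (One outcome)**.** *Every separable effect $E$ satisfies*

$$
\Big(\sum_u\big[\operatorname{Tr}(E\Delta_u)\big]^2\Big)^{1/2}\le\operatorname{Tr}(E\tau). \tag{A3}
$$

*Proof.* The left side is subadditive in $E$ and the right side is additive. We may thus take $E=|\psi\rangle\langle\psi|$ for an unnormalized product vector $\psi$. Both projections of $\psi$ are products over the blocks:

$$
\alpha=\Pi\psi=\alpha_1\otimes\cdots\otimes\alpha_{2q}\otimes\chi,\qquad
\beta=\Pi'\psi=\beta_1\otimes\cdots\otimes\beta_{2q}\otimes\chi .
$$

For $i\in B_j$, let $b_i$ be the Jordan–Wigner operator of site $i$ in the chain $B_j$ alone. We take the creation operator if $B_j$ is receiving and the annihilation operator otherwise. Each block has a definite particle number, so a string through a whole block is only a sign. Hence

$$
\langle\beta|T_u|\alpha\rangle=\pm\prod_j\langle\beta_j|b_{u_j}|\alpha_j\rangle .
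$$

Fix a block $B_j$, and put $z_i=\langle\beta_j|b_i|\alpha_j\rangle$ and $A=\sum_{i\in B_j}\bar z_ib_i$. The anticommutation relations give

$$
A^\dagger A+AA^\dagger=\|z\|^2\,\mathbf 1, \tag{A4}
$$

so $\|A\|\le\|z\|$. Since $\|z\|^2=\langle\beta_j|A|\alpha_j\rangle$, it follows that $\|z\|\le\|\alpha_j\|\,\|\beta_j\|$. Multiplying over the blocks,

$$
\sum_u|\langle\beta|T_u|\alpha\rangle|^2\le\|\alpha\|^2\|\beta\|^2 .
$$

Now $\operatorname{Tr}(E\Delta_u)=\operatorname{Re}\langle\beta|T_u|\alpha\rangle/D$. The left side of Eq. (A3) is therefore at most

$$
\frac{\|\alpha\|\,\|\beta\|}{D}\le\frac{\|\alpha\|^2+\|\beta\|^2}{2D}=\operatorname{Tr}(E\tau).\qquad\square
$$

Define the signal $\phi_u(E)=\operatorname{Tr}(E\Delta_u)/\operatorname{Tr}(E\tau)$. If the denominator vanishes, so does the numerator, and we set $\phi_u(E)=0$. Lemma 3 then says that

$$
\operatorname{Tr}\big[E(\tau+\vartheta\Delta_u)\big]=\operatorname{Tr}(E\tau)\,\big[1+\vartheta\phi_u(E)\big],\qquad\sum_u\phi_u(E)^2\le1. \tag{A5}
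$$

**Lemma 4** (Many copies)**.** *For $0<\delta\le1/8$ and $0<\epsilon\le2^{-2q-1}a$, every $(\epsilon,\delta)$-accurate local protocol obeys Eq. (2).*

*Proof.* Take $m=\ell$ and $\vartheta=4^q\epsilon/a\le1/2$. Let $P(y)$ and $P_u^\pm(y)$ be the probabilities of the full record $y$ in the states $\tau$ and $\tau\pm\vartheta\Delta_u$.

By Eq. (A2), $\vartheta aw>\epsilon$. The estimate of $\langle O_u\rangle$ is therefore positive with probability at least $1-\delta$ under $P_u^+$ and at most $\delta$ under $P_u^-$. The Cauchy–Schwarz inequality, applied on this event and on its complement, gives

$$
\sum_y\sqrt{P_u^+(y)P_u^-(y)}\le2\sqrt\delta\qquad\text{for every }u. \tag{A6}
$$

A record $y$ determines the effects $E_1,\dots,E_M$ that occurred, also when there is feedback. Its probability in a state $\rho$ is $\prod_t\operatorname{Tr}(E_t\rho)$. The inequality of arithmetic and geometric means and Eq. (A5) give

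$$
\frac1p\sum_u\sqrt{P_u^+(y)P_u^-(y)}
\ \ge\ P(y)\prod_{t=1}^M\prod_u\big[1-\vartheta^2\phi_u(E_t)^2\big]^{1/(2p)}
\ \ge\ P(y)\,(1-\vartheta^2)^{M/(2p)} .
$$

The last step uses $\prod_u(1-h_u)\ge1-\sum_uh_u$ for $h_u\in[0,1]$. Summing over $y$ and using Eq. (A6), we obtain $(1-\vartheta^2)^{M/p}\le4\delta$.

In the stated ranges, $-\log(1-\vartheta^2)\le\frac43\vartheta^2$ and $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$. Hence

$$
M\ \ge\ \frac{p}{4\vartheta^2}\log\frac1\delta=\frac14\Big(\frac\ell4\Big)^{2q}\frac{a^2}{\epsilon^2}\log\frac1\delta ,
$$

and $\ell>k/3q$ gives Eq. (2). $\square$

**Lemma 5** (Average over positions)**.** *For a local measurement with unbiased single-copy estimators, the average of $R_u$ over the $\binom n{2q}$ positions of the given pattern is at least $a^2(k/100q)^{2q}$.*

*Proof.* Take $m=\lfloor(n-d)/2q\rfloor$, and let $f_u$ be the estimator of $\langle O_u\rangle$. We may assume that all second moments are finite. The means of $f_u$ in $\tau+\Delta_u$ and in $\tau$ differ by $aw$, so $\mathbb E_\tau[f_u\phi_u]=aw$. Summing over $u$ and applying the Cauchy–Schwarz inequality with Eq. (A5),

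$$
(paw)^2=\Big(\mathbb E_\tau\sum_uf_u\phi_u\Big)^2\le\sum_u\mathbb E_\tau f_u^2\le\sum_uR_u .
$$

By Eq. (A2), $pw^2>(\ell/4)^{2q}>(k/12q)^{2q}$. Also $n<2q(m+2)\le6qm$, so $\binom n{2q}\le(\mathrm en/2q)^{2q}\le(3\mathrm e)^{2q}p$. The other positions contribute nonnegative terms, so the average is at least $a^2(k/36\mathrm eq)^{2q}$. Since $36\mathrm e<100$, the claim follows. $\square$

Lemmas 4 and 5 prove (i).

### 4. States without a fixed particle number

Accuracy on all states includes accuracy on those with $\lfloor n/2\rfloor$ particles. Since $\lfloor n/2\rfloor\ge q$ and $\lfloor n/2\rfloor\ge n/3$, Lemma 4 gives the lower bound in (iii). This completes the proof of Theorem A.

---

[1] H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. **16**, 1050 (2020).

[2] G. H. Low, Classical shadows of fermions with particle number symmetry (2022), arXiv:2208.08964.

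[3] Y. Koizumi, K. Wada, T. P. Takama, and N. Yoshioka, Provably Efficient Learning of Fermionic Correlations under Particle-Number Symmetry (2026), arXiv:2606.30601.

[4] A. Chen, The price of locality in fermionic readout at fixed particle number, Research Square preprint, doi:10.21203/rs.3.rs-11820903/v1 (2026).

[5] S. Chen, J. Cotler, H.-Y. Huang, and J. Li, Exponential separations between learning with and without quantum memory (2021), arXiv:2111.05881.

[6] S. Chen, W. Gong, and Q. Ye, Optimal tradeoffs for estimating Pauli observables (2024), arXiv:2404.19105.

[7] R. King, D. Gosset, R. Kothari, and R. Babbush, Triply Efficient Shadow Tomography, PRX Quantum **6**, 010336 (2025).

[8] M. Wieśniak and K. Maruyama, Package of facts and theorems for efficiently generating entanglement criteria for many qubits (2012), arXiv:1204.2722.

[9] S. Bubeck, S. Chen, and J. Li, Entanglement is necessary for optimal quantum property testing, in *Proceedings of the 61st IEEE Symposium on Foundations of Computer Science* (2020).

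[10] A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, New York, 2009), Chap. 2.
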